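\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,float}
\usepackage[round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\W}{\mathsf W}
\newcommand{\M}{\mathcal M}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{The Optimal Convergence Rate of Long-Run CVaR\\ Reinforcement Learning on a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a learner can bring the conditional value at risk (CVaR) of the costs incurred on one trajectory down to the optimal long-run CVaR of an unknown finite Markov decision process. If the learner does not know the time $n$ at which it will be evaluated, the best worst-case rate is $1/\Lambda(n)$, where $\Lambda(n)=\log n\cdot\log\log n\cdots$ is the product of all iterated logarithms of $n$ that exceed one. Thus no polynomial rate is possible, even with one state and two actions, although one is attainable when $n$ is known. We give an algorithm whose expected excess CVaR at level $\phi$ is at most $(\kappa_\phi\Delta+o(1))/\Lambda(n)$. Here $\Delta$ bounds the spread of the one stage cost quantiles, $\kappa_\phi=\phi\log\phi\log(1-\phi)/H(\phi)$, and $H$ is the binary entropy. The constant $\kappa_\phi$ cannot be reduced. On every fixed model, the same algorithm has excess $O(\sqrt{\log n/n})$. For any Lipschitz risk criterion in uniformly mixing models, we show that a polynomial rate is attainable if the criterion is quasiconvex under mixtures, and that otherwise the best rate is $1/\Lambda(n)$.

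\medskip\noindent\textbf{Keywords:} Long-Run CVaR, Reinforcement Learning, Minimax Rate, Anytime Algorithms, Markov Processes
\end{abstract}

\section{Introduction}\label{sec_intro}
A reinforcement learning (RL) method that operates a system indefinitely has a single trajectory, and every cost paid while learning stays on its record. Under the average cost criterion, this causes little difficulty. The expected average of the first $n$ costs exceeds the optimum by $O(\sqrt{\log n/n})$, for all $n$ and uniformly over models of a given size and diameter \citep{jaksch}. This paper finds the corresponding rate when the record is judged by its upper tail.

The conditional value at risk (CVaR) at level $\phi$ is the mean of the worst $1-\phi$ fraction of a cost distribution. \citet{xia} minimize the CVaR of the stationary one stage cost in a known Markov decision process (MDP). \citet{rojas} and \citet{wang} propose single trajectory learning methods for this long-run criterion. In the latter work, the policy converges to a local optimum if it enters a neighborhood of that optimum late enough, and a rate is obtained for the period after the minimizing actions have been identified. These results leave open what rate a complete learning procedure can guarantee relative to the global optimum.

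We measure performance by the realized CVaR, which is the mean of the worst $1-\phi$ fraction of the costs actually paid. Under an ergodic stationary policy, it converges to the long-run CVaR. Criteria of this type have been studied in bandits. For realized mean--variance, \citet{sani} obtain a worst-case excess of order $n^{-1/3}$ with an exploration period tuned to the horizon, and \citet{vakili} prove a matching lower bound. \citet{cassel} treat general functionals of the empirical distribution, including CVaR, and obtain fast rates with constants that depend on the model. Regret bounds for episodic CVaR \citep{kallus,chen} concern a different quantity, the sum of the CVaR gaps of the policies used.

The main difficulty is that a mixture of two distributions with equal CVaR and different value at risk (VaR) has a strictly larger CVaR. This is the reason that CVaR is not elicitable \citep{gneiting}. The same effect penalizes the randomness of data-driven decisions \citep{decision,besbes}. On a single trajectory, the mixing takes place over time. A learner that changes to a slightly better policy at time $t$ can have a realized CVaR far from optimal at time $2t$, however large $t$ is. A learner that stops changing its policy fails when the best two policies are too close to have been separated. The doubling trick, which removes knowledge of the horizon from many regret bounds \citep{besson}, does not resolve this conflict.

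We resolve it by comparing two times. A gap of size $x$ can be detected at a time polynomial in $1/x$. For a learner that aims at a nearly logarithmic rate, the gap need not be corrected until a time roughly exponential in $1/x$. The change of policy can be placed at random between these times, but its total cost cannot be avoided. The best rate $r$ must therefore keep $\int_m^{e^m}r(t)\,dt/t$ constant, and this leads to the product of all iterated logarithms. Table~\ref{tab_compare} places the result among the closest studies.

\begin{table}[t]
\centering\small
\caption{Guarantees for learning along one trajectory.}\label{tab_compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.5cm}>{\raggedright\arraybackslash}p{4.2cm}>{\raggedright\arraybackslash}p{7cm}@{}}
\toprule
Study & Quantity evaluated & Main conclusion\\\midrule
\citet{wang} & Policy iterates in a finite MDP & Convergence to a local optimum after late entry\\\addlinespace
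\citet{sani}; \citet{vakili} & Realized mean--variance in bandits & Worst-case order $n^{-1/3}$ at a given horizon\\\addlinespace
\citet{cassel} & Realized risk in bandits & Polynomial rates for a fixed model\\\addlinespace
This paper & Realized CVaR in a finite MDP & Worst-case order $1/\Lambda(n)$ with an unknown horizon, and the best constant\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item We prove that no learner has a uniform rate $o(1/\Lambda(n))$. The bound applies to all methods that do not use the horizon, including stochastic approximation methods, and it holds for smooth cost distributions.
\item We construct a learner that attains this rate in communicating MDPs with bounded costs. Its leading constant is best possible and does not depend on the numbers of states and actions or on the diameter. The learner also has excess $O(\sqrt{\log n/n})$ on each fixed model.
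\item We show that, in uniformly mixing MDPs, the same rate governs every Lipschitz risk criterion that is not quasiconvex under mixtures. All other Lipschitz criteria admit a polynomial rate.
\end{enumerate}

Section~\ref{sec_model} describes the model and the algorithm. Section~\ref{sec_results} states the results, Section~\ref{sec_example} examines a two action model, and Section~\ref{sec_conclusion} concludes. The proofs are in the appendices.

\section{Learning Long-Run CVaR along One Trajectory}\label{sec_model}
We first define the performance measure and its benchmark. We then describe two standard subroutines and the schedule that combines them.

\subsection{Preliminaries}
A model $M$ has a finite state space, finite action sets, and an initial state. When action $a_i$ is taken at state $s_i$, the cost $C_i$ and the next state $s_{i+1}$ are drawn from an unknown joint law that depends only on $(s_i,a_i)$. Its marginals are $F(\cdot;s_i,a_i)$ and $p(\cdot\mid s_i,a_i)$. Fix $\phi\in(0,1)$, and let $v_{\min}$ and $v_{\max}$ be the smallest and largest of the quantiles $F^{-1}(\phi;s,a)$.

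\begin{assumption}\label{A_model}
There are at most $S$ states and at most $A$ actions at each state. Costs lie in $[0,1]$, and $v_{\max}-v_{\min}\le\Delta$. The diameter is at most $D$: every state can be reached from every other state in expected time at most $D$ under some policy.
\end{assumption}

We take $A\ge2$, $D\ge1$, and $0<\Delta\le1$, and write $\M$ for this class of models. Unless stated otherwise, constants in $O(\cdot)$ depend only on $S$, $A$, $D$, and $\phi$. Logarithms are natural.

\begin{remark}
The quantile condition is no restriction when $\Delta=1$. The minorization condition of \citet{wang} implies a finite diameter. We do not need densities, a contraction condition, or an action gap, but we require bounded costs instead of finite second moments.
\end{remark}

Put $B=1/(1-\phi)$, $\theta=\phi/(1-\phi)$, and $\ell(v,c)=v+B(c-v)^+$. The CVaR of a law $F$ on $[0,1]$ is
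\begin{equation}\label{eq_ru}
\rho(F)=\min_{0\le v\le1}\int\ell(v,c)\,dF(c),
\end{equation}
and the minimum is attained at $v=F^{-1}(\phi)$ \citep{ru}. We call $v$ a threshold. On $[0,1]^2$, the function $\ell$ takes values in $[0,B]$, is convex in $v$, and is $B$-Lipschitz in each argument. More precisely,
\begin{equation}\label{eq_slopes}
-\theta(v'-v)\le\ell(v',c)-\ell(v,c)\le v'-v,\qquad v\le v'.
\end{equation}
Hence $\rho$ is concave under mixtures and is $B$-Lipschitz for the distance $\W(F,G)=\int_0^1|F(t)-G(t)|\,dt$.

Let $\tilde c(v,s,a)=\int\ell(v,c)\,dF(c;s,a)$, and let $g(v)$ be the optimal average cost for the one stage costs $\tilde c(v,\cdot,\cdot)$. The function $g$ is $B$-Lipschitz but need not be convex. Define $\rho^*=\min_{0\le v\le1}g(v)$. Let $X$ be the polytope of stationary state and action distributions, that is, probability vectors $x$ with $\sum_a x(s',a)=\sum_{s,a}x(s,a)p(s'\mid s,a)$ for all $s'$.

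A \emph{learner} is any randomized rule that selects each action from the observed history. It knows $\phi$ and the state and action sets, and it runs forever. With $\widehat F_n$ the empirical distribution of $C_0,\ldots,C_{n-1}$, its excess at time $n$ is
\[
r_n(M)=\E\bigl[\rho(\widehat F_n)\bigr]-\rho^*.
\]

\begin{lemma}\label{lem_benchmark}
Under Assumption~\ref{A_model}, $\rho^*=\min_{x\in X}\rho\bigl(\sum_{s,a}x(s,a)F(\cdot;s,a)\bigr)$. Every learner satisfies $\E[(\rho^*-\rho(\widehat F_n))^+]=O(\sqrt{\log n/n})$.
\end{lemma}

Thus $\rho^*$ is the globally optimal long-run CVaR of \citet{xia} and \citet{wang}. The second statement shows that the rates for $r_n$ are also rates for the mean absolute error $\E|\rho(\widehat F_n)-\rho^*|$.

\subsection{Algorithm}
Both subroutines use the optimistic planning of \citet{jaksch}. Suppose that each pair has estimates $\hat p$ and $\hat F$ and a radius $b(s,a)>0$. In the \emph{optimistic model} at threshold $v$, a controller that takes action $a$ at state $s$ also chooses a transition vector within $\ell_1$ distance $b(s,a)$ of $\hat p(\cdot\mid s,a)$. It pays
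\[
\Bigl[\int\ell(v,c)\,d\hat F(c;s,a)-Bb(s,a)\Bigr]^+.
\]
Restricting the transition vectors to extreme points gives a finite communicating MDP. Its optimal average cost $\hat g(v)$ is continuous in $v$.

\textbf{Threshold estimation.} Take uniformly random actions for $m$ steps. Compute $\hat g$ from the empirical laws of these observations with a common radius $b$, using arbitrary estimates for unvisited pairs.

\begin{lemma}\label{lem_estimate}
There are $C_1,c_1>0$, depending only on $S,A,D$, with the following property. For every $M\in\M$, every starting state, $m\ge1$, and $0<b\le1$, we have $g-3BDb\le\hat g\le g$ on $[0,1]$ with probability at least $1-C_1me^{-c_1mb^2}$.
\end{lemma}

\textbf{Control at a fixed threshold.} For a fixed $v$, the costs $\ell(v,C_i)$ define an ordinary average cost problem. We use the following form of the UCRL2 guarantee. Appendix~\ref{app_two} gives the rule and a proof.

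\begin{lemma}\label{lem_control}
For each $v\in[0,1]$ there is a learner, denoted by $\mathsf{Control}(v)$, such that
\[
\E\sum_{i<n}\ell(v,C_i)\le ng(v)+C_0\sqrt{n\log(en)}
\]
for all $n\ge1$, all $M\in\M$, and all starting states. The constant $C_0$ depends only on $S,A,D,\phi$.
\end{lemma}

\begin{remark}\label{rem_known}
If the evaluation time $n$ is known, we can explore and then commit, as in \citet{sani}. Estimate $g$ with $m=\lceil n^{2/3}\rceil$ and $b=n^{-1/3}\log n$, and run $\mathsf{Control}(v)$ at a minimizer of $\hat g$. Using this $v$ in~\eqref{eq_ru}, the two lemmas give $\sup_{\M}r_n=O(n^{-1/3}\log n)$.
\end{remark}

\textbf{Threshold revision.} Without a horizon, the threshold has to be revised. Suppose that a fraction $z$ of the record was generated before a revision. By~\eqref{eq_slopes}, evaluating the whole record at one of the two thresholds adds at most
\[
K_\up(z)=\min\{z,\theta(1-z)\}\qquad\text{or}\qquad K_\dn(z)=\min\{\theta z,1-z\}
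\]
per unit of upward or downward change, respectively. After a revision at time $t$, we have $z=t/n$. The total effects in logarithmic time are therefore
\begin{equation}\label{eq_sigma}
\sigma_\up=\int_0^1\frac{K_\up(z)}z\,dz=\theta\log\frac1\phi,\qquad
\sigma_\dn=\int_0^1\frac{K_\dn(z)}z\,dz=\log\frac1{1-\phi}.
\end{equation}
Algorithm~\ref{alg} tosses one coin to decide whether the threshold will move upward or downward. It then revises the threshold along a tower of exponentials with a random starting point. Random starting points are a standard device for geometric schedules in online algorithms \citep{kao}.

\begin{algorithm}[ht]
\caption{Long-run CVaR learning with a random tower schedule.}\label{alg}
\begin{enumerate}
\item \textbf{Initialize.} Choose direction $\up$ with probability $q=\sigma_\dn/(\sigma_\up+\sigma_\dn)$ and direction $\dn$ otherwise. Independently draw $U$ uniformly from $[0,1]$, and set
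\[
u_0=e^U,\quad u_{k+1}=e^{u_k},\quad t_k=\lceil u_k^{16}\rceil,\quad m_k=\lceil u_k^{8}\rceil,\quad \varepsilon_k=u_k^{-2}.
\]
Act arbitrarily before time $t_0$.
\item \textbf{Iterate} over the phases $[t_k,t_{k+1})$, $k=0,1,\ldots$
\begin{enumerate}
\item Use the first $m_k$ steps to compute $\hat g_k$ with radius $u_k^{-3}$.
\item Form $\mathcal T_k=\{v\in[0,1]:\hat g_k(v)\le\min\hat g_k+2\varepsilon_k\}$. Set $V_k=\min\mathcal T_k$ in direction $\up$ and $V_k=\max\mathcal T_k$ in direction $\dn$.
\item Run a new copy of $\mathsf{Control}(V_k)$ for the rest of the phase.
\end{enumerate}
\end{enumerate}
\end{algorithm}

The algorithm uses neither $D$ nor $\Delta$. With high probability, the sets $\mathcal T_k$ shrink toward the set of global minimizers of $g$, so that $V_k$ moves only in the chosen direction.

\section{Convergence Analysis}\label{sec_results}
Define $\Lambda(t)=1$ for $1\le t\le e$ and $\Lambda(t)=(\log t)\Lambda(\log t)$ for $t>e$. This is the product of all iterated logarithms of $t$ that exceed one. The same product appears in the universal prior for the integers \citep{rissanen}. With $H(\phi)=-\phi\log\phi-(1-\phi)\log(1-\phi)$, let
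\[
\kappa_\phi=\frac{\sigma_\up\sigma_\dn}{\sigma_\up+\sigma_\dn}=\frac{\phi\,\log\phi\,\log(1-\phi)}{H(\phi)}.
\]
Theorems~\ref{th_upper} and~\ref{th_lower} together give our main result:
\begin{equation}\label{eq_main}
(1-\Delta)\kappa_\phi\Delta\ \le\ \inf_{\text{learners}}\ \limsup_{n\to\infty}\ \Lambda(n)\sup_{M\in\M}r_n(M)\ \le\ \kappa_\phi\Delta.
\end{equation}
The middle expression is nondecreasing in $\Delta$, so it is also positive when $\Delta=1$. For costs in $[0,c_{\max}]$, rescaling replaces $1-\Delta$ by $1-\Delta/c_{\max}$. The two sides therefore meet as the permitted cost range grows, and $\kappa_\phi$ cannot be replaced by a smaller number.

\subsection{Uniform Convergence of the Algorithm}
Each revision raises the realized CVaR for a while. The random schedule makes it unlikely that a given time $n$ closely follows a revision, and the choice of $q$ equalizes the expected costs of the two directions.

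\begin{theorem}\label{th_upper}
Algorithm~\ref{alg} satisfies $\displaystyle\limsup_{n\to\infty}\Lambda(n)\sup_{M\in\M}r_n(M)\le\kappa_\phi\Delta$.
\end{theorem}

The parameters $S$, $A$, and $D$ enter only terms of smaller order. The leading term is due entirely to the revisions.

\subsection{A Lower Bound for Every Learner}
A learner can be accurate at a prescribed time, as Remark~\ref{rem_known} shows. The lower bound therefore concerns intervals of time. Every interval from $m$ to $e^m$ must carry a fixed amount of excess in some model.

\begin{theorem}\label{th_lower}
Let $\Delta<1$. There is a family $\M_0\subset\M$ of models with one state and two actions such that every learner satisfies
\[
\liminf_{m\to\infty}\ \sup_{M\in\M_0}\ \sum_{m\le n\le e^m}\frac{r_n(M)}n\ge(1-\Delta)\kappa_\phi\Delta.
\]
Consequently, $\limsup_n\Lambda(n)\sup_{\M_0}r_n\ge(1-\Delta)\kappa_\phi\Delta$.
\end{theorem}

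In particular, no positive rate $r(n)$ with $\sum_n r(n)/n<\infty$ can hold uniformly. This excludes $n^{-\eta}$ and $(\log n)^{-1-\eta}$ for every $\eta>0$. For any learner, there are arbitrarily small $\epsilon$ for which the worst-case excess still exceeds $\epsilon$ at a time of order $\exp(\epsilon^{-1+o(1)})$.

The models in $\M_0$ have discrete costs. The same obstruction arises near every tie between smooth distributions with different quantiles.

\begin{proposition}\label{prop_smooth}
Let $F$ and $G$ have continuous densities on $\mathbb R$ that are positive exactly on $(0,1)$. Suppose that they have equal CVaR and different VaR. Then there are laws $F_x$, $|x|\le x_0$, with such densities and with $F_0=F$, for which every learner has $\limsup_n\Lambda(n)\sup_x r_n>0$ on the one state models with cost laws $(F_x,G)$.
\end{proposition}

\begin{remark}
Such pairs exist. Perturb $G$ slightly to move its VaR, and restore its CVaR by the tail perturbation used in the proof. The resulting models satisfy the moment, density, mixing, contraction, and strict gap conditions of \citet{wang}. Those conditions therefore do not permit a faster uniform rate.
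\end{remark}

\subsection{Convergence on a Fixed Model}
The hardest model changes with $n$. On a fixed model, the algorithm eventually stops making costly revisions.

\begin{theorem}\label{th_fixed}
For every $M\in\M$ there is $C_M<\infty$ such that Algorithm~\ref{alg} satisfies $r_n(M)\le C_M\sqrt{\log(en)/n}$ for all $n\ge1$.
\end{theorem}

By Theorem~\ref{th_lower}, the constants in any result of this form must be unbounded over $\M_0$.

\subsection{Extension to Other Risk Criteria}
Adding a mean cost term does not change the slopes in~\eqref{eq_slopes}, and so it does not change the best constant.

\begin{corollary}\label{cor_mean}
Let $\lambda\ge0$, and replace $\ell(v,c)$ by $\ell(v,c)+\lambda c$, so that $\rho$ is CVaR plus $\lambda$ times the mean. Use $B+\lambda$ in place of $B$ in the optimistic cost correction. Then Theorems~\ref{th_upper} and~\ref{th_fixed} remain valid. If $(1+\lambda)\Delta<1$, Theorem~\ref{th_lower} holds with $1-(1+\lambda)\Delta$ in place of $1-\Delta$.
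\end{corollary}

Now let $\rho$ be any functional that is Lipschitz for $\W$. Call it \emph{quasiconvex} if $\rho((1-w)F+wG)\le\max\{\rho(F),\rho(G)\}$ for all $F$, $G$, and $w\in[0,1]$. We use the mixing condition of \citet{wang}. Fix an integer $m_p\ge1$ and $\delta_p,\nu_0\in(0,1]$. Let $\M^{\rm mix}$ consist of the models with at most $S$ states, at most $A$ actions per state, and costs in $[0,1]$, for which some probability vector $\nu\ge\nu_0$ satisfies $\PP(s_{m_p}=s')\ge\delta_p\nu(s')$ for all $s'$, all starting states, and all policies. Each stationary randomized policy $d$ has a stationary cost law $F^d$. We define $r_n$ with $\rho^*=\min_d\rho(F^d)$.

\begin{theorem}\label{th_general}
Let $\rho$ be Lipschitz for $\W$.
\begin{enumerate}
\item[(a)] If $\rho$ is quasiconvex, some learner has $\sup_{\M^{\rm mix}}r_n=O(n^{-1/8})$, with a constant depending on $\rho$ and the class.
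\item[(b)] Otherwise, $\displaystyle 0<\inf_{\text{learners}}\limsup_{n\to\infty}\Lambda(n)\sup_{\M^{\rm mix}}r_n<\infty$.
\end{enumerate}
\end{theorem}

The exponent in part (a) is not optimized. The mean and the entropic risk fall under part (a). Mean plus $\lambda$ times variance, with $\lambda>0$, falls under part (b). Indeed, for small $\pi$, a Bernoulli$(\pi)$ cost and the constant cost $\pi+\lambda\pi(1-\pi)$ have the same value, and their proper mixtures have larger values. Hence the worst-case rate of \citet{sani} cannot hold for one learner at all horizons.

\section{An Illustrative Model}\label{sec_example}
Let $\Delta<1$, and consider one state with two actions. Action 1 costs one with probability $\pi<1-\phi$ and zero otherwise. Action 2 always costs $\Delta$. Their VaRs are $0$ and $\Delta$, and their CVaRs are $B\pi$ and $\Delta$. For the mixture with weight $w$ on action 1, the objective in~\eqref{eq_ru} is piecewise linear and is minimized at $0$ or $\Delta$. Evaluating it at these points gives the CVaR
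\begin{equation}\label{eq_mix}
wB\pi+(1-w)\Delta+\Delta\min\{(1-B\pi)w,\ \theta(1-w)\}.
\end{equation}
The family $\M_0$ consists of these models.

For example, take $\phi=0.9$, $\Delta=0.1$, and $\pi=0.01$. Both actions have CVaR $0.1$, but the mixture with $w=10/11$ has CVaR $0.182$. A learner that uses action 1 for a long time $t$ and then changes to action 2 is about $82\%$ above the optimum at time $1.1t$, although it has used only optimal actions. At this level, $\sigma_\up\approx0.948$, $\sigma_\dn\approx2.303$, $q\approx0.708$, and $\kappa_\phi\approx0.672$. Lowering the threshold is the more expensive revision, so the algorithm favors the smaller VaR among nearly tied alternatives.

\section{Conclusions}\label{sec_conclusion}
When the horizon is unknown, the best uniform rate for the realized long-run CVaR is $1/\Lambda(n)$, and the best constant per unit of quantile spread is $\kappa_\phi$. The optimal value and a nearly optimal threshold can be estimated at polynomial rates. The slow rate comes from acting on improved estimates while the earlier costs remain on the record. Algorithm~\ref{alg} is model-based and is designed to attain an asymptotic bound, with phases too long for direct use. The exact constant for a fixed cost range, which lies between the two sides of~\eqref{eq_main}, remains open.

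\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Auxiliary Results}
The first two lemmas collect standard facts on average cost problems and optimism. The last two contain the arguments that produce the rate. We write $\operatorname{sp}(h)=\max h-\min h$ and $ph(s,a)=\sum_{s'}p(s'\mid s,a)h(s')$.

\begin{lemma}\label{lem_average}
Consider a finite MDP of diameter at most $D$ whose expected costs $c(s,a)$ lie in an interval of length $R$. Its optimal average cost is $g=\min_{x\in X}\sum_{s,a}x(s,a)c(s,a)$. The equation $g+h(s)=\min_a\{c(s,a)+ph(s,a)\}$ has a solution, and every solution has $\operatorname{sp}(h)\le RD$. Every learner satisfies $\E\sum_{i<n}c(s_i,a_i)\ge ng-RD$.
\end{lemma}
\begin{proof}
A finite communicating MDP has a constant optimal average cost and a solution of this equation \citep[Chapters 8 and 9]{puterman}. Thus $h(s)\le c(s,a)-g+ph(s,a)$ for all pairs. Averaging under $x\in X$ gives $g\le\sum xc$, with equality for a stationary distribution of a minimizing policy. Since $c-g\le R$, summing up to the hitting time of $s'$ gives $h(s)\le RD+h(s')$. Summing over $n$ steps gives the last statement.
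\end{proof}

Call the estimates for a pair \emph{accurate} if $\|\hat p-p\|_1\le b(s,a)$ and $\sup_t|\hat F(t)-F(t)|\le b(s,a)$. We may generate the observations at each pair from its own i.i.d.\ sequence. For the first $j$ observations and radius $b$, these inequalities fail with probability at most $2^Se^{-jb^2/2}$ \citep{weissman} and $2e^{-2jb^2}$ \citep{massart}, respectively. Therefore,
\begin{equation}\label{eq_conc}
\PP(\text{the estimates from the first $j$ observations are inaccurate})\le2^{S+1}e^{-jb^2/2}.
\end{equation}

\begin{lemma}\label{lem_optimism}
Suppose that all estimates are accurate. Let $\hat h$ solve the optimality equation of the optimistic model at $v$, and let $a$ be a minimizing action at state $s$. Then $\hat g(v)\le g(v)$, $\operatorname{sp}(\hat h)\le BD$, and
\begin{equation}\label{eq_opt}
\tilde c(v,s,a)+p\hat h(s,a)-\hat h(s)\le\hat g(v)+3BD\,b(s,a).
\end{equation}
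\end{lemma}
\begin{proof}
Since $\ell(v,\cdot)$ is $B$-Lipschitz, the optimistic cost lies between $[\tilde c-2Bb]^+$ and $\tilde c$. The true transition vectors are available in the optimistic model. Hence $\hat g(v)\le g(v)$ and its diameter is at most $D$, so Lemma~\ref{lem_average} bounds the span. The minimizing transition vector $p'$ has $\|p-p'\|_1\le2b$, which gives $(p-p')\hat h\le BDb$. Substituting these bounds into the optimality equation proves~\eqref{eq_opt}.
\end{proof}

\begin{lemma}\label{lem_clock}
Let $L(t)=\int_1^t du/(u\Lambda(u))$.
\begin{enumerate}
\item[(a)] For $t\ge1$, $L(e^t)=L(t)+1$. The function $\Lambda$ is nondecreasing, and $\Lambda(t)/t$ is nonincreasing. As $t\to\infty$, $\Lambda(t)=o(\log^2t)$ and $\Lambda(ct)/\Lambda(t)\to1$ for every $c>0$.
\item[(b)] In Algorithm~\ref{alg}, let $z_n=t_k/n$, where $t_k\le n<t_{k+1}$. If $K$ is Lipschitz on $[0,1]$ and $K(0)=0$, then $\Lambda(n)\E[K(z_n)]\to\int_0^1K(z)\,dz/z$.
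\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $L(e)=1$, and the substitution $u=e^s$ gives $L(e^t)-L(e)=L(t)$. Continuity and monotonicity of $\Lambda$ follow from its recursion. The ratio $\Lambda(t)/t$ equals $1/t$ on $[1,e]$ and $(\log t)/t$ on $[e,e^e]$. For $t\ge e^e$ it is the product of the decreasing function $(\log^2t)/t$ and $\Lambda(\log t)/\log t$. Induction over the successive intervals of the tower shows that it is nonincreasing. In particular $\Lambda(t)\le t$, and applying the recursion twice gives $\Lambda(t)\le\log t\,(\log\log t)^2$ for $t\ge e^e$. For $c\ge1$ and $t\ge e$, the same monotonicity gives
\[
1\le\frac{\Lambda(ct)}{\Lambda(t)}\le\Bigl(\frac{\log ct}{\log t}\Bigr)^2\longrightarrow1.
\]
The case $c<1$ follows by taking reciprocals.

(b) Put $y=n^{1/16}$ and assume $y\ge e$. Then $k$ is the largest index with $u_k\le y$. Since $L(u_j)=j+U$, the variable $L(u_k)$ is uniform on $(L(y)-1,L(y)]$. Thus $u_k$ has density $1/(u\Lambda(u))$ on $(\log y,y]$. The variable $\zeta=(u_k/y)^{16}$ differs from $z_n$ by at most $1/n$, and
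\[
\Lambda(n)\E[K(\zeta)]=\frac{\Lambda(n)}{16\Lambda(y)}\int_{((\log y)/y)^{16}}^1\frac{K(z)}z\,\frac{\Lambda(y)}{\Lambda(yz^{1/16})}\,dz.
\]
The factor in front equals $\Lambda(16\log y)/\Lambda(\log y)$ and tends to one. By part (a), the last ratio tends to one for each $z>0$ and is at most $z^{-1/16}$. Since $K(z)/z$ is bounded, dominated convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem_switch}
Let $\rho$ be any functional that is $B$-Lipschitz for $\W$, for some $B>0$. Let $\Gamma_+$ and $\Gamma_-$ be nonnegative, concave, $B$-Lipschitz functions on $[0,1]$ with $\Gamma_\pm(0)=0$ and $\sigma_\pm:=\int_0^1\Gamma_\pm(w)\,dw/w>0$. Suppose that, for $y$ in a set of positive numbers accumulating at zero, there are models $M_+^y$ and $M_-^y$ with one state and two actions such that the following hold.
\begin{enumerate}
\item[(i)] The cost law of each action in $M_+^y$ has a density within $Cy$ of one with respect to its law in $M_-^y$, where $C$ does not depend on $y$.
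\item[(ii)] Call action 1 wrong in $M_+^y$ and action 2 wrong in $M_-^y$. In $M_\pm^y$, the mixture with weight $w$ on the wrong action has risk at least $\rho^*+\Gamma_\pm(w)+yw$.
\end{enumerate}
Put $m=\lceil y^{-3/2}\rceil$ and $\sigma=\sigma_+\sigma_-/(\sigma_++\sigma_-)$. Then every learner satisfies
\[
\liminf_{y\to0}\ \max_\pm\sum_{m\le n\le e^m}\frac{r_n(M_\pm^y)}n\ge\sigma,\qquad
\limsup_{n\to\infty}\Lambda(n)\sup_{y,\pm}r_n(M^y_\pm)\ge\sigma.
\]
\end{lemma}
\begin{proof}
Fix one sign, and let $w_n$ be the fraction of the first $n$ actions that are wrong. For each $t$, the sum $\sum_{i<n}(\I\{C_i\le t\}-F(t;a_i))$ is a martingale with variance at most $n/4$. After integration over $t$, this shows that the expected $\W$ distance from $\widehat F_n$ to the mixture with weight $w_n$ is at most $1/(2\sqrt n)$. By (ii),
\begin{equation}\label{eq_proxy}
r_n(M_\pm^y)\ge\E[\Gamma_\pm(w_n)+yw_n]-\frac B{2\sqrt n}.
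\end{equation}

We next obtain a bound that holds on every sample path. Define $\Phi(w)=\int_0^w\Gamma_\pm(z)\,dz/z$. The integrand is nonincreasing and lies in $[0,B]$. Thus $\Phi$ is nondecreasing and concave, and $\sigma_\pm w\le\Phi(w)\le Bw$. Past actions remain in the record, so $w_{n+1}\ge w_nn/(n+1)$. Consequently,
\[
\Phi(w_n)-\Phi(w_{n+1})\le\Bigl(\Gamma_\pm(w_n)+\frac Bn\Bigr)\log\frac{n+1}n\le\frac{\Gamma_\pm(w_n)}n+\frac B{n^2}.
\]
Let $\underline w$ be the smallest value of $w_n$ for $m\le n\le e^m$. Summing up to a time at which it is attained gives
\[
\sum_{m\le n\le e^m}\frac{\Gamma_\pm(w_n)}n\ge\sigma_\pm w_m-B\underline w-\frac B{m-1}.
\]
Also, $\sum_{m\le n\le e^m}yw_n/n\ge y(m-\log m)\underline w\ge B\underline w$ for small $y$, because $ym\to\infty$. Adding these inequalities and using~\eqref{eq_proxy} yields
\begin{equation}\label{eq_window}
\sum_{m\le n\le e^m}\frac{r_n(M_\pm^y)}n\ge\sigma_\pm\E_\pm[w_m]-o(1).
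\end{equation}

By (i), each observation contributes at most $C^2y^2$ to the relative entropy between the two models. The chain rule and Pinsker's inequality bound the total variation distance between the laws of the first $m$ steps by $Cy\sqrt m=o(1)$. The wrong actions in the two models are complementary, so $\E_+[w_m]+\E_-[w_m]\ge1-o(1)$. Averaging~\eqref{eq_window} with weights $\sigma/\sigma_+$ and $\sigma/\sigma_-$, which sum to one, proves the first statement.

Finally, Lemma~\ref{lem_clock} gives $\sum_{m\le n\le e^m}1/(n\Lambda(n))\le1+1/m$. A bound $\sup_{y,\pm}r_n\le\sigma'/\Lambda(n)$ for all large $n$, with $0<\sigma'<\sigma$, would therefore contradict the first statement.
\end{proof}

\section{Proofs for Section~\ref{sec_model}}\label{app_two}
For $x\in X$, write $\Psi_x(v)=\sum_{s,a}x(s,a)\tilde c(v,s,a)$.

\begin{proof}[Proof of Lemma~\ref{lem_benchmark}]
Lemma~\ref{lem_average} gives $g(v)=\min_x\Psi_x(v)$. Interchanging the minima over $v$ and $x$ proves the first statement. Let $h_v$ solve the optimality equation at $v$. Then
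\[
\sum_{i<n}\ell(v,C_i)\ge n\rho^*-BD+Z_n(v),
\]
where $Z_n(v)=\sum_{i<n}[\ell(v,C_i)+h_v(s_{i+1})-\tilde c(v,s_i,a_i)-ph_v(s_i,a_i)]$ is a martingale with increments bounded by $2BD$. Restricting $v$ to $\{0,1/n,\ldots,1\}$ changes the minimum in~\eqref{eq_ru} by at most $B/n$. Azuma's inequality and a union bound show that the expected maximum of $|Z_n(v)|$ over this grid is $O(\sqrt{n\log n})$. This proves the second statement.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_estimate}]
Let $J=\lceil2D\rceil+1$ and fix a pair $(s,a)$. By Markov's inequality, from any state some policy visits this pair within $J$ steps with probability at least $1/2$. Uniformly random actions therefore do so with probability at least $A^{-J}/2$. Apply Azuma's inequality to consecutive blocks of $J$ steps. For constants $c,C>0$ depending only on $S,A,D$, every pair is visited at least $cm$ times outside an event of probability $Ce^{-cm}$. Summing~\eqref{eq_conc} over the pairs and over $cm\le j\le m$ shows that all estimates are accurate with the stated probability. On that event, Lemma~\ref{lem_optimism} gives $\hat g\le g$. Averaging~\eqref{eq_opt} under a true stationary distribution of the optimistic policy gives $g\le\hat g+3BDb$.
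\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_control}]
We follow \citet{jaksch}. First fix a horizon $N$ and put $\iota=S+\log(4SAN^2)$. At the start of an epoch, a pair with $j$ observations receives the radius $\sqrt{2\iota/\max\{1,j\}}$. The learner takes minimizing actions of the optimistic model at $v$ until the count of some pair reaches $\max\{1,2j\}$. It then starts a new epoch. There are at most $1+SA(1+\log_2N)$ epochs.

Estimates with $j=0$ are accurate because their radius exceeds two. By~\eqref{eq_conc}, an inaccurate epoch occurs with probability at most $1/N$, so such epochs contribute at most $B$ to the expected excess cost. At the $i$th visit to a pair, $\max\{1,j\}\ge i/2$. The sum of the radii along the trajectory is therefore at most $4\sqrt{\iota SAN}$, by the Cauchy--Schwarz inequality.

Accuracy is determined at the start of each epoch. We may thus sum~\eqref{eq_opt} over the steps of accurate epochs and replace $p\hat h(s_i,a_i)$ by $\hat h(s_{i+1})$ inside the expectation. The terms in $\hat h$ telescope to at most $BD$ per epoch. For every $n\le N$, we obtain
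\[
\E\sum_{i<n}[\ell(v,C_i)-g(v)]\le12BD\sqrt{\iota SAN}+BD[1+SA(1+\log_2N)]+B.
\]
Define $\mathsf{Control}(v)$ by restarting this rule with $N=1,2,4,\ldots$ Summing the bounds proves the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec_results}}
We first record two facts about Algorithm~\ref{alg}. Let $\mathcal E_k$ be the event that $g-\varepsilon_k\le\hat g_k\le g$ on $[0,1]$. We have $m_ku_k^{-6}\ge u_k^2$ and $t_{k+1}=\lceil e^{16u_k}\rceil$. Once $u_k$ exceeds a constant depending only on $S,A,D,\phi$, Lemma~\ref{lem_estimate} therefore gives
\begin{equation}\label{eq_fail}
\PP(\mathcal E_k^c\mid U,\text{direction})\le1/t_{k+1}.
\end{equation}
On $\mathcal E_k$, we have $\rho^*-\varepsilon_k\le\min\hat g_k\le\rho^*$, and hence
\begin{equation}\label{eq_nested}
\{v:g(v)\le\rho^*+\varepsilon_k\}\subseteq\mathcal T_k\subseteq\{v:g(v)\le\rho^*+3\varepsilon_k\}.
\end{equation}

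\begin{proof}[Proof of Theorem~\ref{th_upper}]
Fix $M\in\M$, and let $\bar v$ denote the projection of $v$ onto $[v_{\min},v_{\max}]$. Each function $\tilde c(\cdot,s,a)$ is convex and has a minimizer in this interval. Therefore,
\begin{equation}\label{eq_project}
\tilde c(\bar v,s,a)\le\tilde c(v,s,a).
\end{equation}
In particular, $g$ has a minimizer $v^*\in[v_{\min},v_{\max}]$.

Condition on $U$ and the direction. Let $n$ be large, choose $k$ with $t_k\le n<t_{k+1}$, and write $z=t_k/n$. Then $u_k>(\log n)/16$, so~\eqref{eq_fail} applies to both $k-1$ and $k$. For $j\in\{k-1,k\}$, let $I_j$ be the set of times before $n$ at which $\mathsf{Control}(V_j)$ runs. The other times before $n$ number at most $t_{k-1}+m_{k-1}+m_k=O(\sqrt n)$. By~\eqref{eq_ru},
\begin{equation}\label{eq_decomp}
\rho(\widehat F_n)\le\frac1n\sum_{j=k-1}^k\sum_{i\in I_j}\ell(\bar V_j,C_i)+Y+O(n^{-1/2}),
\end{equation}
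where
\[
Y=\min_{v\in\{\bar V_{k-1},\bar V_k\}}\frac1n\sum_{j=k-1}^k\sum_{i\in I_j}\bigl[\ell(v,C_i)-\ell(\bar V_j,C_i)\bigr].
\]

We first bound the double sum in~\eqref{eq_decomp}. The threshold $V_j$ is determined before the times in $I_j$. By~\eqref{eq_project} and Lemma~\ref{lem_control}, followed by~\eqref{eq_fail} and~\eqref{eq_nested},
\[
\E\sum_{i\in I_j}\ell(\bar V_j,C_i)\le|I_j|\Bigl(\rho^*+3\varepsilon_j+\frac B{t_{j+1}}\Bigr)+C_0\sqrt{n\log(en)}.
\]
Since $|I_j|\le t_{j+1}$ and $|I_{k-1}|+|I_k|\le n$, the first term of~\eqref{eq_decomp} has expectation at most $\rho^*+3\varepsilon_{k-1}z+3\varepsilon_k+O(\sqrt{\log n/n})$.

We next bound $Y$. Taking $v=\bar V_k$ shows that $Y\le Bz$ on every path. By~\eqref{eq_fail}, the complement of $\mathcal E_{k-1}\cap\mathcal E_k$ contributes at most $2B/n$ to $\E[Y]$. On $\mathcal E_{k-1}\cap\mathcal E_k$, the inequality $3\varepsilon_k\le\varepsilon_{k-1}$ and~\eqref{eq_nested} give $v^*\in\mathcal T_k\subseteq\mathcal T_{k-1}$.

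In direction $\up$, it follows that $v_{\min}\le\bar V_{k-1}\le\bar V_k\le v^*$. Put $\delta=\bar V_k-\bar V_{k-1}$. By~\eqref{eq_slopes}, the choice $v=\bar V_k$ gives $Y\le\delta z$, and the choice $v=\bar V_{k-1}$ gives $Y\le\delta\theta(1-z)$. Hence $Y\le(v^*-v_{\min})K_\up(z)$. In direction $\dn$, we have $v^*\le\bar V_k\le\bar V_{k-1}\le v_{\max}$, and the same two choices give $Y\le(v_{\max}-v^*)K_\dn(z)$.

Averaging over the direction and $U$ now yields
\begin{align*}
r_n(M)\le{}&q(v^*-v_{\min})\E[K_\up(z_n)]+(1-q)(v_{\max}-v^*)\E[K_\dn(z_n)]\\
&+3\E[\varepsilon_{k-1}z_n]+3\E[\varepsilon_k]+O(\sqrt{\log n/n}).
\end{align*}
None of the expectations on the right depends on $M$. Uniformly in $U$, we have $\varepsilon_{k-1}\to0$ and $\varepsilon_k\le256/\log^2n$. By Lemma~\ref{lem_clock}, with $K(z)=z$ in part (b), the second line is $o(1/\Lambda(n))$. The same lemma and~\eqref{eq_sigma} give $\Lambda(n)\E[K_\up(z_n)]\to\sigma_\up$ and $\Lambda(n)\E[K_\dn(z_n)]\to\sigma_\dn$. Since $q\sigma_\up=(1-q)\sigma_\dn=\kappa_\phi$, we conclude that
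\[
\Lambda(n)r_n(M)\le\kappa_\phi(v_{\max}-v_{\min})+o(1)
\]
uniformly over $\M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_lower}]
Let $M_\pm^y$ be the model of Section~\ref{sec_example} with $B\pi=\Delta\pm y$. For small $y$, it belongs to $\M$, and condition (i) of Lemma~\ref{lem_switch} holds. By concavity, $\rho^*$ is the smaller of the two CVaRs. Fix $0<\alpha<1-\Delta$. For small $y$, formula~\eqref{eq_mix} gives condition (ii) with $\Gamma_+=\alpha\Delta K_\up$ and $\Gamma_-=\alpha\Delta K_\dn$. For these functions, $\sigma=\alpha\Delta\kappa_\phi$. Apply the lemma with $y=m^{-2/3}$ for integers $m$, and let $\alpha$ increase to $1-\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_smooth}]
Let $v'$ be the larger VaR. Choose a continuous function $\psi$ with compact support in $(v',1)$ such that $\int\psi\,dF=0$ and $\int c\,\psi(c)\,dF(c)=1-\phi$. For small $|x|$, set $dF_x=(1+x\psi)\,dF$. This does not change the distribution function of any mixture with $G$ on $[0,v']$, and that interval contains the VaR of the mixture. For $v\le v'$, we have $\int\ell(v,c)\psi(c)\,dF(c)=1$. Hence
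\[
\rho(wF_x+(1-w)G)=\rho(G)+\Gamma(w)+wx,\qquad \Gamma(w):=\rho(wF+(1-w)G)-\rho(G).
\]
The function $\Gamma$ is concave and $B$-Lipschitz and vanishes at $0$ and $1$. It is positive on $(0,1)$ because the minimizers in~\eqref{eq_ru} for $F$ and $G$ are unique and different. Apply Lemma~\ref{lem_switch} with $x=\pm y$, $\Gamma_+(w)=\Gamma(w)$, and $\Gamma_-(w)=\Gamma(1-w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_fixed}]
Condition on $U$ and the direction. Let $v^*$ be the smallest minimizer of $g$ in direction $\up$ and the largest in direction $\dn$. Let $\gamma$ be the smallest positive value of $\Psi_x(v^*)-\rho^*$ over the finitely many vertices of $X$, with $\gamma=1$ if there is none. If $|v-v^*|\le\gamma/(4B)$, every vertex satisfies
\[
\Psi_x(v^*)-\rho^*\le2[\Psi_x(v)-g(v)].
\]
This is immediate when the left side is zero. Otherwise it follows because $\Psi_x-g$ is $2B$-Lipschitz. The costs $2\tilde c(v,\cdot,\cdot)-\tilde c(v^*,\cdot,\cdot)$ therefore have optimal average at least $2g(v)-\rho^*$. By Lemmas~\ref{lem_average} and~\ref{lem_control}, the first $N$ steps of $\mathsf{Control}(v)$ satisfy
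\begin{equation}\label{eq_transfer}
\E\sum_{i<N}[\ell(v^*,C_i)-\rho^*]\le2C_0\sqrt{N\log(eN)}+3BD.
\end{equation}

On $\mathcal E_j$, relation~\eqref{eq_nested} gives $g(V_j)\le\rho^*+3\varepsilon_j$. It also gives $V_j\le v^*$ in direction $\up$ and $V_j\ge v^*$ in direction $\dn$. The continuous function $g$ has no other minimizer on that side of $v^*$, and $u_j\ge j+1$. Thus there is $j_0$, independent of $U$, such that for $j\ge j_0$ the bound~\eqref{eq_fail} holds and $|V_j-v^*|\le\gamma/(4B)$ on $\mathcal E_j$.

Use the threshold $v^*$ in~\eqref{eq_ru} for the whole record. The times before $t_{j_0}$ contribute at most $Bt_{j_0}$ to the total excess, and this is bounded uniformly in $U$. By~\eqref{eq_fail} and~\eqref{eq_transfer}, each later phase $j$ with $t_j\le n$ contributes in expectation at most
\[
Bm_j+B+3BD+2C_0\sqrt{\min\{n,t_{j+1}\}\log(en)}.
\]
Since $m_j\le2\sqrt{t_j}$ and $t_{j+1}\ge2t_j$, these terms sum to $O(\sqrt{n\log(en)})$. Dividing by $n$ completes the proof.
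\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_mean}]
The added term does not depend on $v$, so~\eqref{eq_slopes} and~\eqref{eq_project} are unchanged. The range and Lipschitz bounds hold with $B+\lambda$. The proofs of Theorems~\ref{th_upper} and~\ref{th_fixed} therefore apply. For the lower bound, use the model of Section~\ref{sec_example} with $(B+\lambda)\pi=(1+\lambda)\Delta\pm y$. The values of the two actions then differ by $y$. The mean is linear under mixtures, so the last term of~\eqref{eq_mix} is unchanged. Since $1-B\pi\ge1-(1+\lambda)\Delta-y$, the proof of Theorem~\ref{th_lower} applies with any positive $\alpha<1-(1+\lambda)\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_general}]
In this proof, $B$ is a Lipschitz constant of $\rho$, and other constants may depend on $\rho$ and on the parameters of the class.

\emph{Estimation and control.} The diameter is at most $m_p/(\delta_p\nu_0)$. By the proof of Lemma~\ref{lem_estimate}, after $m$ uniformly random actions all estimates are accurate at radius $b$ with probability at least $1-C_1me^{-c_1mb^2}$. For a stationary policy $d$, let $P$ and $\hat P$ be its true and estimated transition matrices, and let $\mu$ and $\hat\mu$ be any stationary distributions of these matrices. Then
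\[
\hat\mu-\mu=(\hat\mu-\mu)P^{m_p}+\hat\mu(\hat P^{m_p}-P^{m_p}).
\]
Minorization and accuracy give $\|\hat\mu-\mu\|_1\le(1-\delta_p)\|\hat\mu-\mu\|_1+m_pb$. Hence the law $\sum_{s,a}\hat\mu(s)d(s,a)\hat F(\cdot;s,a)$ is within $O(b)$ of $F^d$, uniformly in $(d,\hat\mu)$. Minimizing its risk over the compact set of such pairs produces a policy $\hat d$ with $\rho(F^{\hat d})\le\rho^*+O(b)$.

Under a fixed $d$, minorization gives a uniformly bounded solution of the Poisson equation for each cost $\I\{C\le t\}$. The sum $\sum_{i<N}(\I\{C_i\le t\}-F^d(t))$ is then a martingale with bounded increments plus a bounded term. Integrating over $t$ shows that the empirical law of $N$ costs has expected $\W$ distance $O(N^{-1/2})$ from $F^d$.

\emph{Part (a).} In phase $[2^j,2^{j+1})$, explore for $\lceil2^{2j/3}\rceil$ steps and then use the resulting policy $\hat d_j$. Apply the preceding bounds with $b=2^{-j/4}$. Outside an event of probability $O(1/n)$, every phase starting between $\sqrt n$ and $n$ has $\rho(F^{\hat d_j})\le\rho^*+O(n^{-1/8})$. The earlier phases and all exploration steps make up a fraction $O(n^{-1/3})$ of the record. Thus $\widehat F_n$ has expected distance $O(n^{-1/3})$ from a mixture of these laws $F^{\hat d_j}$. Quasiconvexity proves part (a).

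\emph{Upper bound in part (b).} Use the schedule of Algorithm~\ref{alg}, and follow $\hat d_k$ after the exploration in phase $k$. Comparing $\widehat F_n$ with $F^{\hat d_k}$ gives $r_n=O(\E[z_n+u_k^{-3}]+n^{-1/2})$. This is $O(1/\Lambda(n))$ by Lemma~\ref{lem_clock} and $u_k>(\log n)/16$.

\emph{Lower bound in part (b).} Choose $F$, $G$, and $w_0$ such that the $B$-Lipschitz function $f(w)=\rho((1-w)F+wG)$ satisfies
\[
4\eta:=f(w_0)-\max\{f(0),f(1)\}>0.
\]
Put $\gamma=\eta/2$ and $J=[f(w_0)-3\eta,f(w_0)-\eta]$. For $0\le a\le w_0$, define
\[
f_1(a)=\min_{a\le w\le w_0}\{f(w)-\gamma(w-a)\}.
\]
This function is continuous, $f_1\le f$, and $f_1(w_0)=f(w_0)$, so its range contains $J$. Moreover, $f_1(a)-\gamma a$ is nondecreasing and is locally constant on the relatively open set $\{f_1<f\}$. The image of that set under $f_1$ has measure at most $\gamma$. For every $\xi\in J$ outside this image, the point $a_1(\xi)=f_1^{-1}(\xi)$ satisfies
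\[
f(a_1(\xi))=\xi,\qquad f(w)\ge\xi+\gamma|w-a_1(\xi)|\quad\text{for $w$ between $a_1(\xi)$ and $w_0$}.
\]
The map $a_1$ is $(1/\gamma)$-Lipschitz. The symmetric construction on $[w_0,1]$ gives points $a_2(\xi)$ with the same properties. Both points are defined on a subset of $J$ of measure at least $2\eta-2\gamma>0$. This subset contains levels $\xi<\xi'$ with $y=\xi'-\xi$ arbitrarily small. By the choice of $J$, all these points are at distance at least $\eta/B$ from $0$, $w_0$, and $1$.

Identify $w$ with the law $(1-w)F+wG$. Let $M_+^y$ have cost laws $(a_1(\xi'),a_2(\xi))$, and let $M_-^y$ have cost laws $(a_1(\xi),a_2(\xi'))$. Corresponding weights differ by at most $y/\gamma$ and stay away from $0$ and $1$, so condition (i) of Lemma~\ref{lem_switch} holds. Both models have $\rho^*=\xi$.

Put $\gamma'=\gamma\eta/B\le B$. The two actions of each model are at least $2\eta/B$ apart. Consider the mixture with weight $z$ on the wrong action. If it lies on the side of $w_0$ containing that action, its excess is at least $y+2\gamma'(1-z)$. Otherwise its excess is at least $2\gamma'z$. For $y\le\gamma'$, both bounds are at least $\gamma'\min\{z,1-z\}+yz$. Condition (ii) therefore holds with $\Gamma_\pm(z)=\gamma'\min\{z,1-z\}$, and Lemma~\ref{lem_switch} gives a positive lower bound common to all learners.
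\end{proof}

\end{document}
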